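# On Max-Min Fair Rate Control from Counted Arrivals: Instability, a Two-Speed Algorithm, and a Sharp Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In explicit rate control each link adjusts one advertised rate according to its aggregate load, so that the sessions approach their max-min fair rates. The usual convergence proofs take this load to be the sum of the *sending* rates. We study fluid networks in which a link counts only the traffic that reaches it after queueing or loss upstream, and prove three results.

First, take any analytic link law with integral action, whose transfer function is positive on the positive real axis and which has no growing real mode of its own. The Rate Control Protocol is an example. There is a feedforward FIFO network, with at most three sessions per link and four links per route, on which the max-min fair equilibrium of this law is unstable. Similarly, under nondegenerate noise, one link that loses at most a fraction $\pi$ of its traffic makes the stochastic approximation of Abraham and Kumar almost surely fail to converge on a network of $O(\log(1/\pi))$ links.

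Second, we give an asynchronous algorithm without per-session state that converges to the max-min fair rates in every feedforward FIFO network with finite buffers. If the routes of a feedforward network lose at most a fraction $\Lambda$ at the target loads, then for any $\delta>\Lambda$ the algorithm converges to rates at which every session has a bottleneck loaded to within a fraction $\delta$ of its target.

Third, this threshold is sharp in a computational sense. When sessions may have minimum rates, finding such rates takes polynomial time for $\delta\ge\Lambda$ and is PPAD-hard for all fixed rationals $0<\delta<\Lambda<1$.

## 1 Introduction

Elastic sessions share a network along fixed routes. Each link advertises a number $\eta_l$, its link control parameter (LCP). Each session sends at the smallest LCP on its route, or at its guaranteed minimum rate if that is larger. The links must find LCPs that give the max-min fair (MMF) rates. We ask whether they can do so under the following restrictions.

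- A link keeps no per-session state, and it serves and drops the traffic of all sessions alike.
- A link knows neither the topology nor the size of the network.
- A link observes only its own arrivals and its own queue.

Algorithms in which a link integrates its spare capacity go back to Hayden [12]. Benmohamed and Meerkov [6] brought in feedback from the queue, and the Rate Control Protocol (RCP) [11] combines the two signals. Abraham and Kumar [1, 2] allowed random capacities, minimum rates and asynchronous updates, and proved convergence with decreasing gains. For a small buffer model of RCP on an arbitrary topology, Voice and Raina [19] proved global convergence without delays, and local stability with delays when each route has one bottleneck. Related stability results appear in [20, 21]. The proofs in [1, 19] rest on a triangular structure: the slowest sessions settle whatever the faster ones do, then the next slowest settle, and so on.

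That structure is present when a link knows the sum of the sending rates of its sessions. The final section of [1] points out that, once packets are dropped, counting arrivals need not reveal this sum. It suggests conservative targets, or reading the rates from control packets or sequence numbers. It leaves open whether counting arrivals can actually destroy convergence, and what can be achieved with nothing else. These are the questions we answer.

The closest earlier work is that of Andrews and Slivkins [4]. They construct an oscillating orbit for TCP-like sources when congestion depends on arrival rates. Their network has routes that loop many times, and some of its servers use priorities. We treat max-min explicit rate control, use only FIFO servers and short feedforward routes, and show that the equilibrium itself is unstable. Shenker [18] observed that a fair queueing discipline gives a triangular stability matrix, whereas under FIFO the stability of individual controllers need not imply that of the system. The instability of XCP in [3] comes from switching between bottlenecks, which never happens in our example. That a perturbation can grow as it passes from one bottleneck to the next is known [17]. We show that FIFO service, or any load-dependent loss, can return the magnified perturbation to the slowest sessions.

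The argument has three steps.

1. We construct networks that defeat every law in a wide class with integral action (Theorem 3.1). For the plain integral law, one FIFO network of 42 links is unstable at all small gains. Decreasing gains do not repair the effect of loss, however small the loss is (Theorem 3.2).
2. We show that convergence is restored if the increases of an LCP become negligible compared with its decreases (Theorem 4.1). In feedforward FIFO networks with finite buffers the limit is exactly MMF. If a fraction $\Lambda$ may be lost even at the target loads, we add a dead band of relative width $\delta>\Lambda$.
3. We show that for $\delta<\Lambda$ it is PPAD-hard to find a rest point within the band, even centrally (Theorem 5.1). This step uses minimum rates.

Several ingredients of the second step are old. ERICA uses a band around the target load [13], and cautious increase with rapid decrease is classical [9]. Awerbuch and Khandekar [5] combine a dead band with an exponential potential to solve positive linear programs. Our potential is a dual function in the sense of [15], with the prices $e^{-\alpha\eta_l}$ that [1] proposes for packet marking. The third step is a reduction from Pure-Circuit [10]. For tight hardness of other approximate complementarity conditions see [14].

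Section 1.1 fixes the model and Section 2 the notions of fairness. Sections 3, 4 and 5 carry out the three steps, and Section 6 discusses their limits. Two technical lemmas are proved in the Appendix.

### 1.1 The Network Model and Notation

We use the following symbols.

- $\mathcal L$, $\mathcal S$: the finite sets of links and sessions.
- $\mathcal L_s$: the route of session $s$, an ordered list of distinct links.
- $\mathcal S_l$: the sessions that use link $l$.
- $C_l$: the target load of link $l$.
- $\mu_s$: the minimum rate of session $s$. We assume $\sum_{s\in\mathcal S_l}\mu_s<C_l$.
- $r_s(\eta)=\max(\mu_s,\min_{l\in\mathcal L_s}\eta_l)$: the sending rate of $s$.
- $f_l=\sum_{s\in\mathcal S_l}r_s$: the sum of the sending rates at $l$.
- $a_{sl}$, $b_{sl}$: the rates at which session $s$ arrives at and leaves link $l$.
- $y_l=\sum_{s\in\mathcal S_l}a_{sl}$: the arrival rate that link $l$ can count.

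A network is *feedforward* if its links can be numbered so that every route is increasing. Traffic is a fluid and propagation delays are constant. Links are of two kinds.

A **FIFO link** serves at rate $C_l$ and has a finite buffer. Overflow is dropped in proportion to the arrival rates. While its backlog $q_l$ is positive and below the buffer size, the link is *busy*, and

$$\dot q_l=y_l-C_l,\qquad b_{sl}\big(t+q_l(t)/C_l\big)=C_l\,a_{sl}(t)/y_l(t).\tag{1}$$

While $q_l=0$ and $y_l\le C_l$ it is *idle*, and $b_{sl}=a_{sl}$. These are the standard FIFO equations; see [4].

A **loss link** has no backlog, and $b_{sl}=\theta_l(y_l)a_{sl}$. Here $\theta_l$ is continuous and nonincreasing with values in $(0,1]$, and $y\theta_l(y)$ is nondecreasing. This is an averaged model of a rapidly fluctuating capacity. For example, if the capacity falls to $c>0$ for a fraction $\pi$ of the time and is ample otherwise, then

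$$\theta(y)=1-\pi+\pi\min(1,c/y).\tag{2}$$

A loss link with $\pi=0$ is called *transparent*.

To a FIFO link we assign $\theta_l(y)=\min(1,C_l/y)$. In a feedforward network with constant sending rates $r$, the steady arrival rates are then the continuous functions defined recursively by

$$y_l(r)=\sum_{s\in\mathcal S_l}r_s\prod_{j\text{ before }l\text{ in }\mathcal L_s}\theta_j(y_j(r)).\tag{3}$$

The network has *loss level at most* $\Lambda<1$ if $\prod_{l\in\mathcal L_s}\theta_l(C_l)\ge1-\Lambda$ for every $s$. A network of FIFO links has loss level 0.

## 2 Max-Min Fairness with Counted Arrivals

Say that session $s$ is *maximal* at link $l$ if $r_u\le\max(\mu_u,r_s)$ for all $u\in\mathcal S_l$. We use the standard characterisation of the MMF vector $r^*$ [1, Theorem 2.1]. A vector $r$ is MMF if and only if $r\ge\mu$, $f_l\le C_l$ for all $l$, and every session is maximal at some link of its route with $f_l=C_l$. The vector $r^*$ is unique and can be computed in polynomial time by progressive filling.

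The corresponding notion for counted arrivals is the following.

**Definition 2.1** *Let $0\le\delta<1$. A vector $r\ge\mu$ is **$\delta$-fair** if $y_l(r)\le C_l$ for all $l$, and every session is maximal at some link $l$ of its route with $y_l(r)\ge(1-\delta)C_l$. Such a link is a **bottleneck** of the session.*

Suppose that an explicit rate scheme comes to rest with no link above its target, and with every link that sets a rate within a fraction $\delta$ of its target. Then its rates are $\delta$-fair, whatever the scheme is.

Such vectors exist in every feedforward network. Let $[\cdot]_0^{C^{max}}$ denote truncation, with $C^{max}>\max_lC_l/(1-\Lambda)$. By Brouwer's theorem, $\eta\mapsto[\eta+C-y(r(\eta))]_0^{C^{max}}$ has a fixed point. No coordinate of it is 0, since that would give $y_l<C_l$. Hence $y_l\le C_l$, with equality unless $\eta_l=C^{max}$. All rates are then below $C^{max}$, so the link with the smallest LCP on a route is a bottleneck with $y_l=C_l$. For $\delta>0$, lowering the targets slightly and rounding $\eta$ gives a rational $\delta$-fair vector.

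## 3 Instability of Link Laws with Integral Action

### 3.1 The Network

The network $\mathcal G_N$ has the $3N+3$ links

$$E,\ H,\ B_1,B_1',A_1,\ \dots,\ B_N,B_N',A_N,\ Z.$$

Each link $l$ has one session of its own, written $[l]$. All minimum rates are zero.

| Session | Route |
|---|---|
| $[E]$ | $E,H,B_1,B_1'$ |
| $[B_i]$ | $B_i,A_i$ |
| $[B_i']$ | $B_i',A_i$ |
| $[A_i]$, $i<N$ | $A_i,B_{i+1},B_{i+1}'$ |
| $[A_N]$ | $A_N,Z$ |
| $[Z]$ | $H,Z$ |
| $[H]$ | $H$ |

The network is feedforward in the order first displayed. It has at most three sessions per link and four links per route.

Choose numbers $\eta_l^*\in[1,2]$ that increase strictly in the order

$$E,\ B_1,B_1',A_1,\ \dots,\ B_N,B_N',A_N,\ Z,\ H,$$

and set $C_l=y_l(r(\eta^*))$, recursively along the network. Then $1\le C_l\le6$ under Assumption 3.2 below. Link $l$ has the strictly smallest LCP on the route of $[l]$, so near $\eta^*$ this session follows $\eta_l$ alone. If all links are FIFO, then $r(\eta^*)$ is the MMF vector.

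### 3.2 Some Key Assumptions

A *link law* is a finite dimensional system

$$\dot x_l=F_l(x_l,y_l,q_l),\qquad \eta_l=h_l(x_l),$$

with a rest point $(x_l^*,C_l,q_l^*)$ at which $h_l(x_l^*)=\eta_l^*$. The backlog $q_l^*\ge0$ is below the buffer size, and $q_l\equiv0$ at a loss link. The transfer function from $-y_l$ to $\eta_l$ is

$$K_l(z)=-h_l'\,(zI-\partial_xF_l)^{-1}\big(\partial_yF_l+z^{-1}\partial_qF_l\big)$$

at a busy FIFO link. At an idle FIFO link or a loss link the last term is omitted. A FIFO link with $q_l^*=0$ can be busy or idle arbitrarily close to equilibrium, and so has two transfer functions.

**Assumption 3.1** *The maps $F_l$ and $h_l$ are real analytic near the rest point, and $\partial_xF_l$ has no eigenvalue in $(0,\infty)$. There are functions $K^-$ and $K^+$, independent of $l$ and $N$, such that every transfer function of every link satisfies*

$$0<K^-(z)\le K_l(z)\le K^+(z)<\infty\quad(z>0),\qquad\text{and}\qquad\lim_{z\downarrow0}K^-(z)=\infty.$$

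The last condition expresses integral action. Different links may use different laws. The continuous time form of Hayden's law, $\dot\eta=\gamma(C-y)$, has $K(z)=\gamma/z$. The RCP law

$$\dot\eta=\frac{\eta}{Cd}\Big(\alpha(C-y)-\frac{\beta q}{d}\Big)$$

has $K(z)=(\eta^*/C)\big(\alpha/(dz)+\beta/(dz)^2\big)$ when the link is busy, and the same without the $\beta$ term when it is idle. It satisfies the assumption for all constants $\alpha,d>0$ and $\beta\ge0$.

For a loss link, put $\vartheta_l=\theta_l(C_l)$ and $\kappa_l=-C_l\theta_l'(C_l)/\theta_l(C_l)\in[0,1]$. For a FIFO link, put $\vartheta_l=1$, with $\kappa_l=1$ if it is busy and $\kappa_l=0$ if it is idle.

**Assumption 3.2** *At each loss link, $\theta_l$ is analytic near $C_l$ and $\vartheta_l\ge0.98$. Link $H$ is either a FIFO link, in which case we put $\kappa=1$, or a loss link with $\kappa=\kappa_H>0$. Feedback delays are constant, and propagation delays between links are positive. At equilibrium, the forward delay of any route, queueing included, plus any of its feedback delays is at most $D$.*

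**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. Choose $z_0>0$ with $z_0D\le0.03$ and $K^-(z_0)\ge20$, and suppose that*

$$(3/2)^N>7\,(1+K^+(z_0))/\kappa.\tag{4}$$

*Then the equilibrium of $\mathcal G_N$ is unstable. More precisely, for some $\lambda>z_0$ and $c\ne0$, the nonlinear network equations have a solution on $(-\infty,0]$ that tends to the equilibrium as $t\to-\infty$, with*

$$r_{[H]}(t)-\eta_H^*=(c+o(1))\,e^{\lambda t}.$$

Starting this solution at ever earlier times gives initial histories arbitrarily close to equilibrium that move a fixed distance from it.

For Hayden's law on FIFO links we can take $z_0=\gamma/20$ and $N=13$, because $(3/2)^{13}>147$. Thus *one network of 42 links is unstable for every gain $0<\gamma\le0.6/D$*.

### 3.3 Proving Theorem 3.1

We first fix a regime for each FIFO link. A link with $q_l^*>0$ is busy. A link with $q_l^*=0$ is declared busy if it is $H$ or one of the $A_i$, and idle otherwise. The solution that we construct will agree with these declarations.

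Consider perturbations proportional to $e^{zt}$, with $z>0$ real. Write $w_l$ for the amplitude of $y_l$ and $\hat a_{sl}$ for that of $a_{sl}$. Session $[l]$ reaches the first link of its route with amplitude

$$-e^{-z\tau}K_l(z)\,w_l.\tag{5}$$

If $l'$ follows $l$ on the route of $s$, then linearising (1), or the equation of a loss link, gives

$$\hat a_{sl'}=\vartheta_l\,e^{-z\tau}\big(\hat a_{sl}-\kappa_l\,p_{sl}\,w_l\big).\tag{6}$$

Here $p_{sl}\in(0,1]$ is the share of $s$ in the equilibrium arrivals at $l$. In each formula $\tau\le D$ stands for the relevant equilibrium delay.

Given a vector $w$, equations (5) and (6) determine all the $\hat a_{sl}$. Write $(M(z)w)_l=\sum_s\hat a_{sl}$. The modes of the network are the nonzero solutions of $w=M(z)w$.

**Lemma 3.1** *Let $l$ be one of $B_i,B_i',A_i$, and suppose that $w_l=(M(z)w)_l$. Let $X$ be the total amplitude at $l$ of the sessions other than $[l]$. Then:*

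*(i) $w_l$ is a positive multiple of $X$.*

*(ii) Session $[l]$ reaches its next link with amplitude $-mX$.*

*(iii) If $l=B_i$, the one other session reaches $B_i'$ with amplitude $m'X$.*

*Here $m,m'\in(0,1]$ for all $z>0$, and $m,m'\ge0.9$ for $z=z_0$.*

**Proof:** Put $G=e^{-z\tau}K_l(z)>0$ and $T=G/(1+G)$. By (5), $w_l=X-Gw_l$. So $w_l=(1-T)X$, and $[l]$ has amplitude $-TX$ at $l$. By (6),

$$m=\vartheta_le^{-z\tau}\big(T+\kappa_lp(1-T)\big),\qquad m'=\vartheta_le^{-z\tau'}\big(1-\kappa_lp'(1-T)\big),$$

where $p$ and $p'$ are the shares of the two sessions. Both brackets lie in $[T,1]$. At $z_0$ each delay factor is at least $0.97$, so $G\ge19$ and $T\ge0.95$. Finally, $0.98\times0.97\times0.95>0.9$. □

**Lemma 3.2** *There are $\lambda>z_0$ and a vector $v=M(\lambda)v$ such that $v_E=0$, $v$ is positive at $H$ and the $A_i$, and $v$ is negative at the other links. Moreover, $I-M(z)$ is invertible for all $z>\lambda$. This also holds if some or all delays are zero.*

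**Proof:** The equation at $E$ reads $w_E=-e^{-z\tau}K_Ew_E$. So $w_E=0$, and $[E]$ reaches $H$ with amplitude zero. We shall see that $w_H$ determines the remaining coordinates linearly, through the equations at the links other than $H$. Set $w_H=1$.

*Part 1: the chain.* By (6), session $[E]$ reaches $B_1$ with amplitude $-X_0$, where $X_0=\vartheta_He^{-z\tau}\kappa\,p_{[E]H}\in(0,1]$. Its share at $H$ is at least $0.98/4.98>1/6$. Hence $X_0\ge0.95\kappa/6$ at $z_0$.

Suppose that a session enters $B_i$ with amplitude $-X_{i-1}<0$. Apply Lemma 3.1 at $B_i$, $B_i'$ and $A_i$ in turn. We find that $w_{B_i},w_{B_i'}<0<w_{A_i}$, and that $[A_i]$ reaches its next link with amplitude $-X_i$, where

$$X_i=m_{A_i}\big(m_{B_i}+m'_{B_i}m_{B_i'}\big)X_{i-1}.$$

Thus $0<X_N\le2^N$ for every $z>0$. At $z_0$ the factor is at least $0.9^2+0.9^3>3/2$, so

$$X_N\ge(3/2)^N\,0.95\,\kappa/6.\tag{7}$$

*Part 2: the return to $H$.* Let $\zeta=-e^{-z\tau}K_Zw_Z$ be the amplitude of $[Z]$ at $H$. The equation at $Z$ is

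$$w_Z=-X_N+\vartheta_He^{-z\tau'}\big(\zeta-\kappa\,p_{[Z]H}\big)=-X'-G_Zw_Z,$$

where $X_N\le X'\le X_N+1$ and $G_Z=\vartheta_He^{-z(\tau+\tau')}K_Z$. Therefore $w_Z=-X'/(1+G_Z)<0$, and

$$\frac{G_Z}{1+G_Z}X_N\le\zeta(z)\le(2^N+1)K_Z(z).\tag{8}$$

At $z_0$ we have $G_Z\ge0.98\times0.97\times20>19$. So (7) and (8) give $\zeta(z_0)\ge\kappa(3/2)^N/7$.

*Part 3: the root.* The only equation not yet used is the one at $H$. It reads $\chi(z)w_H=0$, where

$$\chi(z)=1+e^{-z\tau}K_H(z)-\zeta(z).$$

Hence $I-M(z)$ is singular exactly when $\chi(z)=0$. The function $\chi$ is continuous on $(0,\infty)$, and $\chi(z_0)<0$ by (4). Each $K_l(z)$ tends to 0 as $z\to\infty$, so $\chi(z)\to1$ by (8). Let $\lambda$ be the largest zero of $\chi$, and let $v$ be the vector computed above at $z=\lambda$. □

The next lemma passes from the mode to a solution of the nonlinear equations.

**Lemma 3.3** *Keep each link in its declared regime, and let each session $[l]$ follow $\eta_l$. For small $\epsilon>0$, the resulting equations have a solution on $(-\infty,0]$ in which every variable differs from equilibrium by $\epsilon e^{\lambda t}$ times its amplitude in the mode $v$, plus $O(e^{2\lambda t})$. In this solution $y_E\equiv C_E$.*

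**Proof:** See the Appendix.

**Proof of Theorem 3.1:** Take the solution of Lemma 3.3. For all sufficiently negative $t$, the difference $y_l(t)-C_l$ has the sign of $v_l$. So a link with $q_l^*=0$ that was declared busy has $q_l(t)=\int_{-\infty}^t(y_l-C_l)>0$, and one declared idle has $y_l\le C_l$ and no backlog.

For such $t$ it is also true that positive backlogs stay positive, no buffer fills, and link $l$ has the smallest LCP seen by $[l]$. The solution therefore obeys the true network equations up to some time, which we take as the origin. The amplitude of $r_{[H]}$ is $-e^{-\lambda\tau}K_H(\lambda)v_H\ne0$. □

### 3.4 Decreasing Gains

Now consider the iteration of [1], with counted arrivals in place of sending rates:

$$\eta_l(k+1)=\Big[\eta_l(k)+\frac1k\big(C_l+\omega_l(k)-y_l(r(\eta(k)))\big)\Big]_0^{C^{max}}.\tag{9}$$

The updates are synchronous and there are no delays.

**Theorem 3.2** *Let $0<\pi\le0.02$ and $(3/2)^N>882/\pi$. In $\mathcal G_N$ let $H$ be the loss link (2) with $c=1$, and let all other links be transparent. Let $C^{max}\ge7$, and let the vectors $\omega(k)$ be independent, identically distributed and bounded, with mean zero and nonsingular covariance. Then from every initial condition, with probability one, the rates $r(\eta(k))$ do not converge.*

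We use the following case of a theorem of Pemantle [16, Theorem 1]. Let $x_{k+1}=x_k+k^{-1}(g(x_k)+\omega_k)$. Suppose that $g$ is $C^2$, that $g(x^*)=0$, and that $g'(x^*)$ has an eigenvalue with positive real part. Suppose that the $\omega_k$ are bounded martingale differences, and that the conditional mean of $(\omega_k\cdot e)^+$ is bounded away from zero uniformly over unit vectors $e$. Then $P(x_k\to x^*)=0$.

**Proof:** *Part 1.* Since $3\le C_H\le6$, we have $\kappa=\pi/(C_H\vartheta_H)\ge\pi/6$. Lemma 3.2 applies with $K_l(z)=1/z$, $z_0=1/20$ and zero delays. It shows that the Jacobian of $C-y(r(\eta))$ at $\eta^*$ has the eigenvalue $\lambda>0$.

Near $\eta^*$ this vector field is smooth, and the truncation is inactive for large $k$. The noise condition follows from the nonsingular covariance. Applying Pemantle's theorem from each starting index gives $P(\eta(k)\to\eta^*)=0$.

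*Part 2.* Almost surely $\sum_k\omega(k)/k$ converges. Fix such a sample path and suppose that the rates converge to some $r$. We show that $\eta(k)\to\eta^*$.

If $y_l(r)>C_l$, then (9) drives $\eta_l(k)$ to 0, which forces $y_l(r)=0$. So $y_l(r)\le C_l$ for all $l$, and every $r_s$ is at most $6/0.98<C^{max}$. If $y_l(r)<C_l$, then $\eta_l(k)\to C^{max}$. Hence a link that has the smallest LCP on the route of $s$ infinitely often satisfies $y_l(r)=C_l$, and $s$ is maximal there. Thus $r$ is 0-fair. So is $r(\eta^*)$.

There is only one 0-fair vector. Session $[H]$ forces $y_H=C_H$, so on 0-fair vectors each $y_l$ is a fixed positive linear combination of the rates in $\mathcal S_l$. Suppose that two such vectors $r$ and $r'$ differ. Among the sessions where they differ, choose $s$ to minimise $\min(r_s,r_s')$, and say $r_s<r_s'$. At a bottleneck $l$ of $s$ under $r$, every session $u$ has $r_u\le r_s$, and therefore $r_u'\ge r_u$ by the choice of $s$. Then $y_l(r')>y_l(r)=C_l$, a contradiction.

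So $r_{[l]}(\eta(k))\to\eta_l^*$, and hence $\liminf_k\eta_l(k)\ge\eta_l^*$, for every $l$. The other links on the route of $[l]$ have strictly larger $\eta^*$. Therefore $\eta_l(k)=r_{[l]}(\eta(k))$ for large $k$, and $\eta(k)\to\eta^*$. By Part 1 this has probability zero. □

## 4 An Asynchronous Two-Speed Algorithm

In the unstable mode, an overloaded link withholds traffic from a second link. The second link takes the shortfall for spare capacity and raises its LCP. It cannot recognise the error, but it can rise so slowly that the overload is gone before the error matters.

### 4.1 The Update and Its Assumptions

Number the instants at which some link updates by ticks $k=1,2,\dots$. We assume that, for some $P$, every link updates at least once in any $P$ consecutive ticks. The links need not know $P$.

Fix $0\le\delta<1$ and caps $C_l^{max}>C_l/(1-\delta)$. Start from any $\eta_l\in[0,C_l^{max}]$. At its own $n$th update, link $l$ forms an estimate $Y_l$ of its arrival rate and sets

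$$\eta_l\leftarrow\begin{cases}\max(0,\ \eta_l-n^{-1/2})&\text{if }Y_l>C_l,\\[2pt] \min(C_l^{max},\ \eta_l+n^{-1})&\text{if }Y_l<(1-\delta)C_l,\\[2pt] \eta_l&\text{otherwise.}\end{cases}\tag{10}$$

Let $\eta(k)$ be the LCP vector just before tick $k$. Write $r(k)$ and $f_l(k)$ for the corresponding rates and their sums. Let $Y_l(k)$ be the estimate used in the latest update of $l$ at or before tick $k$. Call tick $k$ *clear* if $Y_l(k)\le C_l$ for every $l$.

**Assumption 4.1** *There is a sequence $\epsilon_k\to0$ such that, for all $l$,*

*(i) $Y_l(k)\le f_l(k)+\epsilon_k$ at every tick;*

*(ii) $Y_l(k)\ge(1-\Lambda)f_l(k)-\epsilon_k$ at every clear tick.*

This is a condition on a sample path. It puts no lower bound on any estimate while some link reports overload. It holds in the networks of Section 1.1 if the links simply count arrivals.

**Lemma 4.1** *Consider a feedforward network of FIFO links and loss links, with loss level at most $\Lambda$ and bounded feedback delays. Suppose that the interval ending with the $n$th update of a link has length between $c_1n$ and $c_2n$, for constants $0<c_1\le c_2$. Let $Y_l$ be the mean arrival rate over that interval, up to an error that tends to zero. Then a finite $P$ exists, $Y_l(k)-y_l(r(k))\to0$, and Assumption 4.1 holds.*

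**Proof:** See the Appendix.

**Theorem 4.1** *Let Assumption 4.1 hold for the iteration (10).*

*(a) If $\delta=\Lambda=0$, then $r(k)$ converges to the MMF vector $r^*$.*

*(b) If $\Lambda<\delta$, then $\eta(k)$ converges. The limiting rates are MMF for some capacities $C_l'$ with $(1-\delta)C_l\le C_l'\le C_l/(1-\Lambda)$. In the setting of Lemma 4.1 they are also $\delta$-fair.*

By Lemma 4.1, part (a) covers every feedforward FIFO network, including those of Theorem 3.1. Neither part requires bottlenecks to be unique.

### 4.2 Proving Theorem 4.1

For a finite interval $I$ of ticks, let $\Delta(I)$ be the total decrease of all the LCPs during $I$. Let $U(I)$ be their total increase at the clear ticks of $I$, and $U^\times(I)$ their total increase at the other ticks.

**Lemma 4.2** *Put $\rho_k=2|\mathcal L|P^2k^{-1/2}$. If $I$ begins at a sufficiently large tick $k_1$, then*

$$U^\times(I)\le\rho_{k_1}(\Delta(I)+1).$$

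**Proof:** At a large tick $k$, the update count $n$ of every link lies between $k/(2P)$ and $k$. So the total increase at that tick is at most $2|\mathcal L|P/k$.

A late decrease is never truncated. Indeed, $\eta_l<n^{-1/2}$ implies $f_l\le\sum_{s\in\mathcal S_l}\mu_s+o(1)$, and then $Y_l<C_l$ by Assumption 4.1(i).

If $k$ is not clear, some link therefore made a decrease of at least $k^{-1/2}$ at a tick in $(k-P,k]$. Charge the increases at $k$ to this decrease. Each decrease is charged by at most $P$ ticks, so the decreases within $I$ are charged at most $\rho_{k_1}\Delta(I)$ in all. Only the first $P$ ticks of $I$ can charge an earlier decrease, and their increases total at most $\rho_{k_1}$. □

**Lemma 4.3** *There are infinitely many clear ticks, and $\limsup_kf_l(k)\le C_l/(1-\Lambda)$ for every $l$.*

**Proof:** Let $I$ begin at a large tick $k_1$ and contain no clear tick. With $Q=\sum_lC_l^{max}$ we have $\Delta(I)\le Q+U^\times(I)$. Once $\rho_{k_1}\le1/2$, Lemma 4.2 gives

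$$U^\times(I)\le2\rho_{k_1}(Q+1).\tag{11}$$

In particular $\Delta(I)$ is bounded. An infinite run without a clear tick would contain a decrease of order $k^{-1/2}$ in every $P$ ticks, so there is no such run.

At clear ticks, the bound on $f_l$ follows from Assumption 4.1(ii). By (11), the LCPs rise by only $o(1)$ from one clear tick to the next. Since $f_l$ is nondecreasing and Lipschitz in $\eta$, the bound holds along all ticks. □

**Proof of Theorem 4.1(a):** With Lemma 4.3 in hand, we can argue from the lowest rates upward, as in [1]. Call a session $s$ *deficient* if $\liminf_kr_s(k)<r_s^*$. Such a session has $r_s^*>\mu_s$. Lemma 4.3 has the following consequence.

> (∗) If a link is saturated under $r^*$ and carries no deficient session, then the rates of all its sessions converge to their MMF values.

Every session uses a saturated link, so it suffices to show that no session is deficient.

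Suppose otherwise. Let $m$ be the least value of $\liminf_k\eta_j(k)$ over the links $j$ that carry a deficient session. Let it be attained at $l$, and let $s\in\mathcal S_l$ be deficient. Every deficient session $u$ has $r_u^*>m$. In particular, $m<r_s^*\le C_l<C_l^{max}$.

Consider $u\in\mathcal S_l$ with $r_u^*\le m$. Under $r^*$, each session at the bottleneck of $u$ either is at its minimum rate or has rate at most $m$. None of them is deficient, so $r_u(k)\to r_u^*$ by (∗).

Now fix a sufficiently small $\epsilon>0$, and suppose that $\eta_l(k)\le m+\epsilon$. Each $u\in\mathcal S_l$ with $r_u^*>m$ has $r_u(k)\le\max(\mu_u,m+\epsilon)\le r_u^*$. For $s$ itself, $r_s(k)\le r_s^*-\epsilon$. Hence

$$f_l(k)\le C_l-\epsilon+o(1).$$

By Assumption 4.1(i), every sufficiently late update of $l$ with $\eta_l\le m+\epsilon$ is therefore an increase by $1/n$. Since $\sum1/n=\infty$ and all steps tend to zero, $\liminf_k\eta_l(k)\ge m+\epsilon$. This contradicts the choice of $l$. □

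**Proof of Theorem 4.1(b):** *Part 1: a potential.* Put

$$g=\frac{\delta-\Lambda}{2(1-\Lambda)}\min_lC_l>0,\qquad\bar C_l=C_l-g.$$

By Assumption 4.1,

$$\begin{aligned}f_l(k)&\ge\bar C_l+g-o(1)&&\text{if $l$ decreases at tick $k$,}\\ f_l(k)&\le\bar C_l-g+o(1)&&\text{if $l$ increases at a clear tick $k$.}\end{aligned}\tag{12}$$

For $\alpha>0$, put $\sigma_s(\eta)=\sum_{l\in\mathcal L_s}e^{-\alpha\eta_l}$ and

$$V(\eta)=\sum_l\bar C_le^{-\alpha\eta_l}-\sum_s\int_1^{\sigma_s(\eta)}\max\big(\mu_s,-\alpha^{-1}\log x\big)\,dx.$$

This function is continuously differentiable, with

$$\frac{\partial V}{\partial\eta_l}=\alpha e^{-\alpha\eta_l}\big(f_l^\alpha-\bar C_l\big),\qquad f_l^\alpha=\sum_{s\in\mathcal S_l}\max\big(\mu_s,-\alpha^{-1}\log\sigma_s\big).$$

We have $|f_l^\alpha-f_l|\le\alpha^{-1}|\mathcal S|\log|\mathcal L|$. Fix $\alpha$ so that this is at most $g/4$.

*Part 2: convergence.* Put $c=(\alpha g/2)\exp(-\alpha\max_lC_l^{max})$. Let $c'$ bound all the $|\partial V/\partial\eta_l|$ on the box $\prod_l[0,C_l^{max}]$. The steps tend to zero, so for large $k$ the inequalities (12) give two bounds along the whole segment from $\eta(k)$ to $\eta(k+1)$:

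- $\partial V/\partial\eta_l\ge c$ if $l$ decreases;
- $\partial V/\partial\eta_l\le-c$ if $l$ increases and the tick is clear.

By Lemma 4.2, the change of $V$ over an interval $I$ that begins at $k_1$ is thus at most

$$-c\,\Delta(I)-c\,U(I)+c'\,U^\times(I)\le-(c-c'\rho_{k_1})\,\Delta(I)+c'\rho_{k_1}.$$

Take $k_1$ so large that $c'\rho_{k_1}\le c/2$. Since $V$ is bounded on the box, $\Delta(I)$ is bounded however long $I$ is. A bounded sequence with finite total decrease converges, so $\eta(k)$ has a limit $\eta^\infty$.

*Part 3: the limit.* Let $r^\infty$ and $f_l^\infty$ be the limiting rates and sums. By Lemma 4.3, $f_l^\infty\le C_l/(1-\Lambda)$. Given $s$, let $l$ minimise $\eta_l^\infty$ on its route. Then $s$ is maximal at $l$, and

$$\eta_l^\infty\le r_s^\infty\le C_l/(1-\Lambda)<C_l^{max}.$$

It follows that $Y_l(k)\ge(1-\delta)C_l$ infinitely often, since otherwise $\eta_l$ would rise to its cap. So $f_l^\infty\ge(1-\delta)C_l$. Therefore $r^\infty$ is MMF for the capacities $C_j'=\max(f_j^\infty,(1-\delta)C_j)$.

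In the setting of Lemma 4.1, $Y_j(k)\to y_j(r^\infty)$ for every $j$. The clear ticks give $y_j(r^\infty)\le C_j$, and the link $l$ above has $y_l(r^\infty)\ge(1-\delta)C_l$. So $r^\infty$ is $\delta$-fair. □

## 5 The Tolerance Threshold

Theorem 4.1(b) needs a tolerance larger than the loss level. We now show that the complexity of the problem itself changes at this point.

**Theorem 5.1** *Fix rationals $\delta,\Lambda\in(0,1)$. Consider feedforward networks of loss links of the form (2), with rational data, minimum rates allowed, and loss level at most $\Lambda$.*

*(a) If $\delta\ge\Lambda$, the MMF vector is $\delta$-fair, so a $\delta$-fair vector can be found in polynomial time.*

*(b) If $\delta<\Lambda$, finding a $\delta$-fair vector is PPAD-hard, even if each route has at most one link that is not transparent.*

We use the Pure-Circuit problem. An instance consists of nodes and gates, each node being the output of exactly one gate. One must give every node a value in $\{0,1,\bot\}$ so that the following hold.

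- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [10, Theorem 2.1].

**Proof of Theorem 5.1:** For (a), equation (3) gives $y_l(r^*)\le f_l(r^*)\le C_l$ for every $l$. The $\theta_j$ are nonincreasing, so (3) then gives $y_l(r^*)\ge(1-\Lambda)f_l(r^*)$. Each MMF bottleneck is therefore a bottleneck in the sense of Definition 2.1.

The proof of (b) has three parts.

*Part 1: one type of gate.* Consider gates with one or two inputs and one or two outputs, subject to three rules:

1. If all inputs are 0, all outputs are 1.
2. If some input is 1, all outputs are 0.
3. If there are two outputs, at least one is in $\{0,1\}$.

NOR is such a gate. PURIFY is obtained from two of them in series, the first with one output and the second with two. It is enough to simulate circuits of these gates.

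*Part 2: the network.* Define the constants

$$R=\Big\lceil\frac2{\Lambda-\delta}\Big\rceil,\qquad W=\frac{10R^2+1}{1-\delta},\qquad J=\lfloor RW\rfloor+1,\qquad\nu=\frac1{2J}.$$

Put $c_v=5R$ if node $v$ is the second output of its gate, and $c_v=4$ otherwise. The links are as follows.

- For each node $v$, a transparent link $E_v$ with target $1+\nu$.
- For each gate $g$, a transparent link $G_g$ with target $W$.
- For each node $v$, a link $H_v$ of the form (2), with $\pi=\Lambda$, $c=c_v$ and target $(W+3)/(1-\delta)$.
- For each gate $g$, input $v$ of $g$ and $1\le i\le J$, a transparent link $T_{gvi}$ with target $1+\nu$.

The sessions are as follows.

- For each node $v$, a *probe* with minimum rate 1. Its route is $E_v$, $H_v$, and then all the links $T_{gvi}$ in a fixed order.
- For each output $v$ of a gate $g$, an *output session* with route $G_g,H_v$.
- For each link $T_{gvi}$, a *test session* with route $G_g,T_{gvi}$.

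Only the probes have positive minimum rates. The network is feedforward in the order in which the links were listed, and its size is linear in that of the circuit. Each route meets at most one link $H_v$, so the loss level is at most $\Lambda$.

*Part 3: decoding.* Let $r$ be $\delta$-fair. Each probe has rate in $[1,1+\nu]$, and each output session has rate at most $W$. So $y_{H_v}\le W+2$, and $H_v$ is not a bottleneck. The output sessions of $g$ must therefore have $G_g$ as their bottleneck. Consequently $y_{G_g}\ge(1-\delta)W$, and each output session has the largest rate at $G_g$. Call this rate $\bar r_g$.

Give node $v$ the value 0 if $y_{H_v}\le c_v$, the value 1 if $y_{H_v}\ge Rc_v$, and $\bot$ otherwise. We check the three rules at a gate $g$.

*Rule 1.* Suppose that all inputs are 0. Their probes lose nothing, so each test session of $g$ has rate at most $\nu$. Together the test sessions have rate at most $2J\nu=1$. Hence $2\bar r_g\ge(1-\delta)W-1=10R^2$. Each output $w$ then has $y_{H_w}\ge5R^2\ge Rc_w$, and so has value 1.

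*Rule 2.* Suppose that input $v$ is 1. Its probe reaches each $T_{gvi}$ at a rate of at most $(1+\nu)(1-\Lambda+1/R)$. If $T_{gvi}$ is a bottleneck of its test session, that session has rate at least

$$(1+\nu)(\Lambda-\delta-1/R)\ge1/R.$$

This cannot hold for all $i$, because $J/R>W$. So some test session has $G_g$ as a bottleneck, and its rate equals $\bar r_g$. That rate is at most $1+\nu$. Each output $w$ then has $y_{H_w}\le2+2\nu\le c_w$, and so has value 0.

*Rule 3.* Let $w$ and $w'$ be the first and second outputs. The loads $y_{H_w}$ and $y_{H_{w'}}$ differ by at most $\nu$. If $w$ does not have value 1, then $y_{H_w}<4R$. Hence $y_{H_{w'}}<5R$, and $w'$ has value 0.

Thus every $\delta$-fair vector yields a solution of the circuit. □

## 6 Final Remarks

For the laws of Section 3, stability on all topologies does not survive the replacement of sending rates by counted arrivals. Theorem 3.2 also shows how little a conservative target guarantees when the capacity is random. As long as some load-dependent loss remains, halving it adds at most six links to the counterexample. The two-speed iteration (10) restores convergence with no additional information. Its tolerance can be brought arbitrarily close to the loss level, and below that level the rest points are PPAD-hard to find.

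The results have the following limits.

1. The networks of Sections 3 and 5 are worst cases. We do not know how often comparable amplification occurs in operating networks.
2. Theorem 3.1 needs the load at $H$ to affect the departures of its slowest session. It says nothing about links that neither queue nor lose traffic near equilibrium. Nor does it cover per-session scheduling, window-based sources, or schemes such as [8] that work with declared rates.
3. Theorem 4.1 gives no bound on the convergence time, and it leaves open the case $\delta=\Lambda>0$. Its proof does not use the feedforward property, but we have verified Assumption 4.1 only for feedforward networks.

As with any decreasing gain method, the update counters would have to be reset after a lasting change in the network. How fast a two-speed iteration can track such changes is a natural next question.

## Appendix

**Proof of Lemma 3.3:** We seek the solution as a power series in $\xi=e^{\lambda t}$, as in the parameterization method [7]. Let $\mathcal A$ be the Banach algebra of real series $\varphi=\sum_{n\ge1}\varphi_n\xi^n$ with norm $\|\varphi\|=\sum_n|\varphi_n|$. An element represents a deviation from equilibrium for $t\le0$. The following operations are analytic near zero in $\mathcal A$.

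1. Substitution into an analytic function that vanishes at the origin.
2. Integration from $-\infty$, and delay by a constant $\tau\ge0$. These multiply $\varphi_n$ by $1/(n\lambda)$ and by $e^{-n\lambda\tau}$ respectively.
3. Delay by $\tau+\psi(t)$, where $\tau>0$ and $\psi\in\mathcal A$. This is the map
$$(\varphi,\psi)\mapsto\sum_n\varphi_n\big(\xi e^{-\lambda\tau-\lambda\psi}\big)^n.$$
It is analytic for $\|\psi\|<\tau$, because the inner series then has norm less than 1. Its derivative at $(0,0)$ delays $\varphi$ by the constant $\tau$.

Given a small $w\in\mathcal A^{\mathcal L}$, put $y_l=C_l+w_l$. At busy links put $q_l=q_l^*+\int_{-\infty}^tw_l$, and elsewhere put $q_l=0$. Next solve

$$x_l=x_l^*+\int_{-\infty}^tF_l(x_l,y_l,q_l).$$

The linearisation of this equation in $x_l$ acts on the $n$th coefficient by $I-\partial_xF_l/(n\lambda)$. These matrices are invertible by Assumption 3.1, and they tend to $I$. By the implicit function theorem, $x_l$ is an analytic function of $w_l$. So are $\eta_l$ and the rate of $[l]$.

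Now carry each session along its route, using the given $y_l$ and $q_l$. At a loss link or an idle link this needs only operations 1 and 2. At a busy link followed by a propagation delay $\tau>0$, equation (1) gives

$$a_{sl'}(t)=\Big(\frac{C_la_{sl}}{y_l}\Big)\big(t-\tau-d(t)\big),\qquad d(t)=\frac{q_l\big(t-\tau-d(t)\big)}{C_l}.$$

Write $d=q_l^*/C_l+\psi$. At equilibrium the right side of the second equation has zero derivative in $\psi$. By operation 3 and the implicit function theorem, $\psi$ depends analytically on $w_l$. Hence $a_{sl'}$ depends analytically on $w$.

We have defined an analytic map $\Phi_l(w)=\sum_sa_{sl}-C_l$ with $\Phi(0)=0$. Its fixed points are solutions of the equations in the lemma. It preserves the subspace $w_E=0$, to which we restrict it.

By (5) and (6), $\Phi'(0)$ acts on the $n$th coefficient by $M(n\lambda)$. In each operation above, the coefficient of $\xi$ in the output is given exactly by the linearisation. So $\Phi-\Phi'(0)$ takes values in the closed subspace $\mathcal A_2$ of vectors of series with no term in $\xi$.

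Put $w=\epsilon v\xi+u$, with $u\in\mathcal A_2$. Since $v=M(\lambda)v$, the equation $w=\Phi(w)$ becomes

$$(I-\Phi'(0))\,u=(\Phi-\Phi'(0))(\epsilon v\xi+u).\tag{13}$$

By Lemma 3.2, $I-M(n\lambda)$ is invertible for $n\ge2$. Also $M(z)\to0$ as $z\to\infty$, because each of its terms contains a transfer function or a positive delay. Therefore $I-\Phi'(0)$ has a bounded inverse on $\mathcal A_2$.

The right side of (13) vanishes to second order at $(\epsilon,u)=(0,0)$. The implicit function theorem gives a solution $u$ for all small $\epsilon$. In every variable of this solution, the coefficient of $\xi$ is $\epsilon$ times its amplitude in the mode, as required. □

**Proof of Lemma 4.1:** The $n$th update of any link occurs at a time of order $n^2$. So near time $t$ all update intervals have length of order $\sqrt t$, and a finite $P$ exists.

Fix a link $j$, and let $I_k$ be the time interval over which $Y_j(k)$ was measured. Its length tends to infinity. By compactness and the continuity of (3), it suffices to prove that $Y_j(k)\to y_j(r)$ along any subsequence on which $r(k)\to r$.

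Only boundedly many ticks separate the start of $I_k$ from tick $k$. The steps tend to zero and the feedback delays are bounded. Hence the sending rates converge to $r$ uniformly on $I_k$.

Say that a signal *tends in mean* to a constant if the average over $I_k$ of their absolute difference tends to zero. All rates are bounded, so a constant delay preserves this property. We show, by induction along the feedforward order, that each $a_{sl}$ tends in mean to its steady value $\bar a_{sl}$ in (3).

Suppose that this holds at link $l$, and put $\bar y=\sum_s\bar a_{sl}$. We must show that $b_{sl}$ tends in mean to $\theta_l(\bar y)\bar a_{sl}$. For a loss link this follows from the continuity of $\theta_l$.

Consider a FIFO link with buffer size $Q_l$ and total departure rate $b$. Almost everywhere $\min(y_l,C_l)\le b\le C_l$, and $\int_{I_k}(b-y_l)\le Q_l$. If $\bar y\ge C_l$, then $0\le C_l-b\le|y_l-\bar y|$. If $\bar y<C_l$, then $(y_l-b)^+\le|y_l-\bar y|$, and so

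$$\int_{I_k}|b-y_l|\le Q_l+2\int_{I_k}|y_l-\bar y|.$$

In both cases $b$ tends in mean to $\min(\bar y,C_l)$. This settles the case $\bar y=0$.

If $\bar y>0$, put $p=\bar a_{sl}/\bar y$. Fluid leaves with the composition with which it arrived. Apart from an amount of at most $Q_l$, the fluid that leaves during $I_k$ also arrived during $I_k$. Therefore

$$\int_{I_k}|b_{sl}-pb|\le Q_l+\int_{I_k}|a_{sl}-py_l|=o(|I_k|).$$

So $b_{sl}$ tends in mean to $p\min(\bar y,C_l)=\theta_l(\bar y)\bar a_{sl}$. This completes the induction, and proves that $Y_j(k)-y_j(r(k))\to0$.

Assumption 4.1(i) now follows from $y_l(r)\le f_l(r)$. At clear ticks, $y_j(r(k))\le C_j+o(1)$ for all $j$, and hence $\theta_j(y_j(r(k)))\ge\theta_j(C_j)-o(1)$. Substituting this in (3) gives Assumption 4.1(ii). □
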